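# Distributed Parameter Estimation When Most Sensors Have Failed

Claude

*Autonomous unpublished manuscript*

## Abstract

Local estimators for graphical models need the readings of whole neighborhoods, which a network with dead sensors cannot supply. We study Ising models on a known graph, with bounded parameters and couplings bounded away from zero, when each sensor fails permanently and independently with probability $q$. On the periodic square grid we show that every $q<1$ can be tolerated. With high probability, all parameters, including those between two failed sensors, can be estimated up to unavoidable sign flips, in polynomial time and from polynomially many samples. Each estimate uses a window of bounded expected size, and neither correlation decay nor ferromagnetism is assumed. Polynomially many samples are also necessary in the worst case. On regular graphs of large girth, estimators that assume nothing beyond their window have a sharp failure threshold, equal to $4/5$ at degree three.

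## 1. Introduction

Sensors run out of power and break, and many sites of interest never carry a sensor at all. The quantities at those sites still interact with the rest of the field. A network that learns a model of its environment must therefore cope with variables that it never sees.

Liu & Ihler (2012) estimate a graphical model by combining the conditional likelihoods of individual sensors, and list fault tolerance among the main requirements of the setting. Their algorithm survives an interrupted computation, but needs every sensor's data. We ask how much of the network can be lost before its parameters are lost too. For Ising models on the grid, with bounded parameters, couplings bounded away from zero and random failures, the answer is any fixed fraction below one.

Section 2 describes the model and summarizes the results. Section 3 develops a method for reconstructing failed sensors on any graph. Section 4 analyzes it on the grid, and Section 5 on tree-like networks. Section 6 reviews earlier work and Section 7 concludes. All proofs are in the appendix.

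## 2. Background

### 2.1. Ising models with failed sensors

Let $G=(V,E)$ be a known connected graph with $p$ sites and maximum degree $\Delta$, and let

$$P_\theta(x)\propto\exp\Big(\sum_{(ij)\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad x\in\{\pm1\}^V. \tag{1}$$

Fix $0<\kappa\le\beta$. We call $\theta$ *admissible* if $\kappa\le|\theta_{ij}|\le\beta$ and $|\theta_i|\le\beta$ everywhere. The data are $n$ independent samples of $x_O$, where $O\ne\emptyset$ is the known set of *survivors*. The set $O$ is the same in every sample.

*Flipping* a failed site $v$ negates $\theta_v$ and all $\theta_{vj}$, and leaves the law of $x_O$ unchanged. To remove this ambiguity, give each failed site a parent, namely a neighbor closer to $O$. Every $\theta$ is equivalent under flips to a unique *normal form*, in which each failed site has a positive coupling to its parent. The *parameters at $i$* are $\theta_i$ and the $\theta_{ij}$, in normal form.

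**Notation.** $\partial A$ is the set of sites outside $A$ with a neighbor in $A$, and $\mu_A$ is the law of $x_A$. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector or signed measure, and for the induced matrix norm. The constant $C$ may change from line to line. It depends only on $\kappa,\beta,\Delta$, and in Section 4 also on $q$. Every configuration of $m$ spins has probability at least $C^{-m}$.

### 2.2. Local estimators

A local estimator reads only the survivors in a finite *window* $Q$. We assume that these sensors can pool their data. The conditional likelihood at $i$ (Besag, 1975) has window $\{i\}\cup\partial\{i\}$ and is consistent whatever the rest of the network looks like, but it needs the whole window to survive. Summing out failed spins does not restore locality. A failed cluster couples all survivors adjacent to it, and for large $q$ such a cluster spans the network.

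**Our work.** We give a combinatorial condition under which the joint law of the spins in a window, failed ones included, can be computed from the survivors (Theorem 3.3). On the grid this leads to polynomial-time estimation at every failure rate $q<1$ (Theorem 4.1), and we prove a polynomial lower bound on the sample size (Theorem 4.4). On regular trees the same method reaches the exact threshold for local identifiability (Theorem 5.1).

## 3. Revealing Failed Sensors

We maintain a set $K$ of *revealed* sites, whose joint law within the window has been estimated. Initially $K=O$. The sequence of steps depends only on the graph and the failure pattern.

### 3.1. Forcing

Let $o\in K$ have a neighbor $v\notin K$. Let $T$ consist of $o$ and all sites reachable from $o$ through unrevealed sites without using the edge $ov$. We say that $o$ *forces* $v$, with *support* $T$, if $T$ is finite and $v\notin T$. The force adds $v$ to $K$. It is *simple* if $T=\{o\}$, and it lies *inside* $Q$ if $T\cup\partial T\subset Q$.

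Enlarging $K$ only shrinks supports. Sequences of forces can therefore be concatenated, skipping any force whose target is already revealed.

For a force we have $\partial T\subset K\cup\{v\}$, and $ov$ is the only edge from $T$ to $v$. With $z=x_{\partial T\setminus\{v\}}$, this gives

$$P(x_o\mid x_{V\setminus T})=\Gamma_z(x_o,x_v)\propto\exp\big(x_o(\theta_{ov}x_v+h(z))\big), \tag{2}$$

where $|h(z)|\le(\Delta+1)\beta$. So $o$ is a noisy sensor for $v$, and the $2\times2$ channel satisfies $\|\Gamma_z^{-1}\|\le C$.

**Lemma 3.1.** *(a) If $o$ forces $v$ inside $Q$, then $\mu_{(K\cap Q)\cup\{v\}}=R\,\mu_{K\cap Q}$ for a linear map $R$ with $\|R\|\le C$. The map is a $C$-Lipschitz function of $(\theta_{ov},h)$.*

*(b) Suppose that $m$ forces, starting from $K$ and supported in $A$, reveal a set $S\subset\partial A\setminus K$. For each $s\in\{\pm1\}^S$ there is a function $g$ of $x_{K\cap(A\cup\partial A)}$ with $|g|\le C^m$ and*

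$$\mathbb E[g\mid x_{V\setminus A}]=\mathbf 1\{x_S=s\}.$$

### 3.2. Calibration

Both $R$ and $g$ depend on unknown parameters, so forcing alone is not an algorithm. However, the mere existence of $g$ shows that a certain matrix has full rank. Two such facts suffice to measure the channel (2).

A force of $v$ with support $T$ is *calibrated* if there are finite sets $A,B$ such that:

1. $T,A,B$ are disjoint, no edge joins two of them, and $v\in\partial A$;
2. starting from $K$, forces supported in $A$ reveal all of $S=\partial A\setminus K$;
3. starting from $K$, forces supported in $B$ also reveal all of $S$.

The forces in conditions 2 and 3 need not be calibrated themselves, and they are never executed. A calibrated force lies inside $Q$ if $T,A,B$ and their boundaries do.

**Lemma 3.2.** *Consider a calibrated force of $v$ inside $Q$. From a signed measure within $\delta\le C^{-|Q|}$ of $\mu_{K\cap Q}$, one can compute a signed measure within $C^{|Q|}\delta$ of $\mu_{(K\cap Q)\cup\{v\}}$, up to a flip of $v$.*

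Let $Y_i$ be the ball around $i$ of radius $\operatorname{dist}(i,O)+2$.

**Theorem 3.3.** *Suppose that $Y_i\subset Q$ and that calibrated forces inside $Q$, starting from $O$, reveal $Y_i$. There is an estimator of the parameters at $i$ whose error is at most $C_Q\delta$ whenever $\theta$ is admissible and the empirical law of $x_{O\cap Q}$ is within $\delta\le 1/C_Q$ of the truth. Here $C_Q$ depends only on $|Q|,\kappa,\beta,\Delta$. The same holds for any distribution whose conditional law on $Q$, given the other spins, is that of (1).*

In particular, the estimator is $\sqrt n$-consistent, uniformly in the size of the network.

## 4. Analysis on the Grid

**Theorem 4.1.** *Fix $q<1$. Let $G$ be the $L\times L$ periodic grid, with $p=L^2$ sufficiently large, and let sensors fail independently with probability $q$. There is an event $\mathcal E$, determined by the failures and of probability at least $1-1/p$, on which each site $i$ has a connected window $Q_i\ni i$ with the following properties.*

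*(i) $|Q_i|\le C\log p$, and $\mathbb E[\,|Q_i|\mid\mathcal E]\le C$.*

*(ii) Let $\varepsilon,\zeta\in(0,1)$ and $n\ge C^{|Q_i|}\varepsilon^{-2}\log(2/\zeta)$. An estimator that reads only the survivors in $Q_i$, and runs in time polynomial in $n$, finds the parameters at $i$ to accuracy $\varepsilon$ with probability at least $1-\zeta$, for every admissible $\theta$.*

*Consequently, on $\mathcal E$, all parameters can be estimated to accuracy $\varepsilon$ with probability at least $1-1/p$, from $p^{C}\varepsilon^{-2}$ samples and in polynomial time.*

The parameters may be chosen after the failures are known, and $\beta$ may be arbitrarily large.

### 4.1. Good cells and holes

We use diagonal coordinates. The sites are the $(t,w)\in\mathbb Z^2$ with $t\equiv w \pmod 2$, and the neighbors of $(t,w)$ are $(t\pm1,w\pm1)$. Graph distance is $\ell_\infty$ distance. *Line $t$* is the set of sites with first coordinate $t$.

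The rectangle $[a,b]\times[c,d]$ has sides $b-a$ and $d-c$, and interior $[a+1,b-1]\times[c+1,d-1]$. It is *spanned* if, starting from its own survivors, simple forces by its interior sites reveal all of it. A *segment* of length $k$ is a set $\{t\}\times[c,c+k]$ or $[a,a+k]\times\{w\}$.

Let $k\ge2$ and $\ell=k^2$. Cover the plane by closed *cells* $[a\ell,(a+1)\ell]\times[b\ell,(b+1)\ell]$. The *box* of a cell is the cell enlarged by $4\ell$ on every side. A cell is *good* if, within its box,

- every segment of length $k$ contains a survivor, and
- every $\ell\times\ell$ square contains a spanned $k\times k$ square.

**Lemma 4.2.** *For fixed $q<1$, a cell is good with probability tending to one as $k\to\infty$. If $i$ lies in a good cell, Theorem 3.3 applies with $Q$ equal to its box.*

The bad cells form holes of $O(\log p)$ sites. Paying the factor of Lemma 3.2 once for each site of a hole would amplify errors by $\exp(O(\log^2p))$. The next lemma pays an exponential factor only once.

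**Lemma 4.3.** *Let $H\subset W$ be finite sets in a planar part of the grid, where $W$ contains all sites within distance two of $H$. From a signed measure within $\delta\le C^{-|W|}$ of $\mu_{W\setminus H}$, one can compute a signed measure within $C^{|W|}\delta$ of $\mu_W$, up to flips in $H$. The time is polynomial in $2^{|W|}$ and $\log(1/\delta)$.*

### 4.2. Illustration on one failed diagonal

Let $v_1,\dots,v_m$ be consecutive failed sites on a line, with zero fields. Give $v_j$ the coupling $\alpha_j$ to both neighbors with smaller $w$, and $\gamma_j$ to both neighbors with larger $w$. Let $\xi_{j-1},\xi_j\in\{0,\pm1\}$ be the average spins of these two pairs. Summing out $x_{v_j}$ leaves the factor

$$2(\cosh2\alpha_j)^{|\xi_{j-1}|}(\cosh2\gamma_j)^{|\xi_j|}\big(1+\xi_{j-1}\xi_j\tanh2\alpha_j\tanh2\gamma_j\big).$$

So the law of the other spins depends on these couplings only through

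$$\tanh2\alpha_j\tanh2\gamma_j,\qquad \cosh2\gamma_j\cosh2\alpha_{j+1}, \tag{3}$$

and the two end values $\alpha_1,\gamma_m$.

If the failed sites form a closed diagonal of the torus, there are no ends. The choices $(\alpha_j,\gamma_j)\equiv(\kappa,\beta)$ and $(\alpha_j,\gamma_j)\equiv(\beta,\kappa)$ then give the same data. This is an instance of the commutation of diagonal transfer matrices (Baxter, 1982). Thus $\sqrt p$ badly placed failures can destroy identifiability, and Theorem 4.1 cannot hold for arbitrary failure patterns. Random failures produce diagonal runs of logarithmic length, which come close to this ambiguity.

**Theorem 4.4.** *Fix $0<q<1$ and $\kappa<\beta$. There is $c>0$ such that the following holds on the periodic grid, with probability tending to one over the failures. Every estimator that uses at most $p^c$ samples has, for some admissible $\theta$, an error above $(\beta-\kappa)/3$ in some coupling with probability at least $1/3$.*

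Without failures, $O(\log p)$ samples give any fixed accuracy. At every failure rate in $(0,1)$, the sample size needed for a small fixed accuracy is therefore $p^{\Theta(1)}$.

## 5. Analysis on Tree-like Networks

On the grid, the survivors in a large window outnumber its boundary sites. On a tree they need not, and a threshold appears.

Consider the $\Delta$-regular tree with $\Delta\ge3$ and independent failures. Let $B_r$ be the ball of radius $r$ around $i$. A local estimator that assumes nothing about the outside faces all distributions proportional to

$$\Phi(x_{\partial B_r})\exp\Big(\sum_{(uv)\cap B_r\ne\emptyset}\theta_{uv}x_ux_v+\sum_{u\in B_r}\theta_ux_u\Big), \tag{4}$$

where $\theta$ is admissible and $\Phi>0$ is arbitrary. Call $i$ *$r$-identifiable* if, within this family, the law of $x_{O\cap B_r}$ determines the parameters at $i$. Let $\pi_r$ be the probability of this event. It is also the expected fraction of $r$-identifiable sites in a $\Delta$-regular graph of sufficiently large girth.

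Put $d=\Delta-1$ and $(a_0,b_0)=(1,0)$, and define

$$a_{r+1}=q\big[(1-b_r)^d-(1-a_r-b_r)^d\big],\qquad b_{r+1}=(1-a_r)^d-q(1-a_r-b_r)^d. \tag{5}$$

**Theorem 5.1.** *The sequence $a_r$ decreases to a limit $a(q)$, which is nondecreasing in $q$. Let $q_c=\sup\{q:a(q)=0\}$.*

*(i) If $q<q_c$, then almost surely Theorem 3.3 applies at $i$ with some finite window, and $\pi_r\to1$.*

*(ii) If $q_c<q<1$, then $\pi_r\le1-a(q)<1$ for every $r$.*

*(iii) $q_c=4/5$ for $\Delta=3$, and $q_c\sim(\log\Delta)/\Delta$ as $\Delta\to\infty$.*

For comparison, the failed sites already percolate when $q>1/(\Delta-1)$. Part (ii) concerns the family (4). It does not rule out estimators that use assumptions about the rest of the network, such as correlation decay.

## 6. Related Work

The local estimators of Liu & Ihler (2012) and Mizrahi et al. (2014) use fully observed neighborhoods. Goel et al. (2019) learn Ising models under failures that are redrawn for each sample, so every neighborhood is sometimes observed in full. Atchadé (2011) treats permanently missing nodes as a source of bias.

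Among results with latent spins, Bresler et al. (2008) recover triangle-free graphs with well-separated hidden vertices. Anandkumar & Valluvan (2013) allow many hidden vertices, but assume large girth and correlation decay. Bresler et al. (2019) learn the observed marginal of ferromagnets with consistent fields, efficiently when its Markov blankets are bounded. These papers also learn graph structure, which we take as known. We know of no earlier guarantee for all parameters when the hidden spins percolate through a graph with short cycles and both signs and temperature are arbitrary.

Several ingredients come from elsewhere. Simple forcing is the zero forcing rule (AIM Minimum Rank Group, 2008), which Burgarth & Maruyama (2009) used to identify quantum spin networks. Reading a channel from three conditionally independent views is the method of Chang (1996) and Allman et al. (2009). The growth argument in Lemma 4.2 is that of bootstrap percolation (van Enter, 1987; Aizenman & Lebowitz, 1988). Lemma 4.3 resembles layer stripping for resistor networks (Curtis & Morrow, 1990). Galashin & Pylyavskyy (2020) solve a related exact inverse problem for planar zero-field ferromagnets from boundary correlations. Recursion (5) is in the spirit of Karp & Sipser (1981). What we add is the use of unexecuted forces to calibrate others, the relative-error analysis of Lemma 4.3, and the two impossibility results.

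## 7. Conclusion

An admissible Ising model on the periodic grid can be recovered locally and in polynomial time from any fixed positive fraction of randomly placed sensors. On tree-like networks, local recovery has a sharp limit. Our constants are very large, especially as $q\to1$, so the algorithm establishes feasibility and is not yet practical. Sharp exponents, lattices of higher dimension, unknown graphs, and sensors that report false data remain open.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** (a) Let $K'=(K\cap Q)\cup\{v\}$. Since $T\cap K'=\{o\}$, equation (2) gives $\mu_{K'}=\Gamma_z(x_o,x_v)\,\mu_{K'\setminus\{o\}}$. Summing over $x_v$ gives $\mu_{K\cap Q}$. So let $R$ apply $\Gamma_z^{-1}$ in coordinate $o$, which yields $\mu_{K'\setminus\{o\}}$, and then multiply by $\Gamma_z(x_o,x_v)$. The bounds follow from $\|\Gamma_z^{-1}\|\le C$.

(b) Start with $f=\mathbf 1\{x_S=s\}$ and undo the forces in reverse order. Suppose $f$ depends on the sites of $A\cup\partial A$ that are revealed just after $o$ forces $v$. By (2),

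$$\mathbb E[f\mid x_{V\setminus T}]=f_0+x_vf_1,$$

where $f_0,f_1$ depend on those same sites, excluding $o$ and $v$. Inverting $\Gamma_z$ gives a function $\chi(x_o,z)$ with $|\chi|\le C$ and $\mathbb E[\chi\mid x_{V\setminus T}]=x_v$. Replace $f$ by $f_0+\chi f_1$. This removes the dependence on $x_v$ and multiplies the sup norm by at most $C$. Since $T\subset A$, it preserves $\mathbb E[f\mid x_{V\setminus A}]$. ∎

**Proof of Lemma 3.2.** Flip $v$ if necessary so that $\theta_{ov}>0$. Let $Z=(\partial A\cup\partial T)\cap K$ and fix $x_Z=z$. Arrange the probabilities $\mu_{K\cap Q}$ with $x_Z=z$ and $x_o=\pm1$ into matrices $P_\pm$. Rows are indexed by $x_{A\cap K}$, and columns by the remaining spins of $K\cap Q$.

Given $x_{S\cup Z}$, the spins in $A$, the spins in $T$ and the other spins are independent. Hence

$$P_\pm=U D_\pm U'^{\top},\qquad D_\pm=\operatorname{diag}\big(\Gamma_z(\pm1,s_v)\big)_{s\in\{\pm1\}^S},$$

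where $U(a,s)=P(a\mid s,z)$ and $U'(b,s)=P(b,s,z)$.

Lemma 3.1(b) applied to $A$ gives a left inverse of $U$. Applied to $B$, it gives functions $g_s$ of $(b,z)$ alone, because $B\cup\partial B$ misses $A\cup T$. Since $B$ misses $S\cup Z$, these satisfy

$$\sum_bg_s(b,z)\,U'(b,s')=\mathbf 1\{s=s'\}\,P(s,z).$$

So $U$ and $U'$ have left inverses of norm at most $C^{|Q|}$. Therefore $P_\pm$ have rank $2^{|S|}$, and their nonzero singular values are at least $C^{-|Q|}$. With $\dagger$ denoting the pseudoinverse,

$$2^{-|S|}\operatorname{tr}(P_\mp P_\pm^\dagger)=2^{-|S|}\operatorname{tr}(D_\mp D_\pm^{-1})=e^{\mp2h(z)}\cosh2\theta_{ov}.$$

These two numbers determine $h(z)$ and $\theta_{ov}$. The dependence is $C$-Lipschitz because $\theta_{ov}\ge\kappa$.

Given approximate matrices, truncate their singular value decompositions to rank $2^{|S|}$. This at most doubles the spectral error. For matrices of equal rank, $\|X^\dagger-Y^\dagger\|_2\le2\|X^\dagger\|_2\|Y^\dagger\|_2\|X-Y\|_2$ (Wedin, 1973). We thus obtain $h(z)$ and $\theta_{ov}$ within $C^{|Q|}\delta$ for every $z$. Now apply Lemma 3.1(a). ∎

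**Proof of Theorem 3.3.** At most $|Q|$ applications of Lemma 3.2 give $\mu_{Y_i}$ within $C_Q\delta$, up to flips of failed sites. For each $u$ within distance $\operatorname{dist}(i,O)+1$ of $i$, this law contains the conditional log-odds $2(\theta_u+\sum_j\theta_{uj}x_j)$. It therefore gives $\theta_u$ and all $\theta_{uj}$ with comparable error.

For small $\delta$, the signs of these couplings are correct. They include all couplings on the parent paths from $i$ and its neighbors to $O$, so we can convert to normal form. The argument used only the conditional law on $Q$. ∎

## Appendix B. Proofs for Section 4

We repeatedly use the **line rule**. If $(t,w)$ and $(t-1,w\pm1)$ are revealed, then $(t,w)$ forces either of the sites $(t+1,w\pm1)$ once the other is revealed. The same holds in the other three directions. In particular, a spanned rectangle with positive sides stays spanned when extended by one segment that contains a survivor.

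**Proof of Lemma 4.2.** *Probability.* A $1\times1$ square has two sites, and a segment of length $j$ has at least $j/2$. Growing a square one segment at a time shows that a $k\times k$ square is spanned with probability at least

$$c_q=(1-q)^2\prod_{j\ge1}(1-q^{j/2})^2>0.$$

An $\ell\times\ell$ square contains $(k-1)^2$ disjoint $k\times k$ squares. So a cell is bad with probability at most $O(k^4)\big(q^{k/2}+(1-c_q)^{(k-1)^2}\big)$, which tends to zero.

*Calibration.* In the box of a good cell, every rectangle with both sides at least $\ell$ is spanned, by the line rule. This includes the cell enlarged by $\ell$. That square contains $Y_i$, since $\operatorname{dist}(i,O)+2\le k+2\le\ell$. It remains to show that every simple force by a site of that square is calibrated inside the box, for any $K\supset O$.

By symmetry take $o=(0,0)$ and $v=(1,1)$. Let $\mathcal R=[-1-\ell,1]\times[-\ell,\ell]$, and let $A$ be its interior with $o$ and the neighbors of $o$ removed. Then $\partial A$ lies in the border of $\mathcal R$ together with the neighbors of $o$. It contains $v$, which is adjacent to $(0,2)\in A$. Forces supported in $A$ reveal all of $\mathcal R$, as follows.

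1. Span $[-1-\ell,-1]\times[-\ell,\ell]$. The forcing sites lie on lines $t\le-2$.
2. On line $0$, each of the parts $w\ge2$ and $w\le-2$ contains a survivor. Reveal these parts by the line rule, using the sites $(-1,w)$ with $3\le|w|<\ell$. The site $o$ is already revealed.
3. On line $1$, reveal the parts $w\ge1$ and $w\le-1$ from their survivors, using the sites $(0,w)$ with $2\le|w|<\ell$.

Next, attach a rectangle of depth $\ell$ to the outside of each side of $\mathcal R$, sharing that side. Let $B$ be the union of the four interiors. These rectangles are spanned, so forces supported in $B$ reveal the border of $\mathcal R$. The neighbors of $o$ other than $v$ are in $K$, so this border contains $\partial A\setminus K$.

The set $B$ misses $\mathcal R$, so it has no edge to $A\cup\{o\}$. By construction $A$ has no edge to $o$. All the sets used lie within distance $2\ell+1$ of $o$, hence in the box. ∎

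**Proof of Lemma 4.3.** Let $D=W\setminus H$. By flipping the sites of $H$ line by line, assume that each $v\in H$ has a positive coupling to $v+(-1,-1)$. We reveal $H$ in increasing order of lines. Let $K_t$ consist of $D$ and the sites of $H$ on lines $\le t$.

*The invariant.* A *$t$-test* is a function of the spins of $D$ on lines $>t$. For a signed measure $\sigma$ on $x_{K_t}$, let $[\sigma]_t$ be its marginal on the sites of $K_t$ on lines $\le t+1$. Put

$$N_t(g)=\|[g\mu_{K_t}]_t\|+\lambda\|g\|_\infty,$$

where $\lambda=C^{-|W|}$ is fixed in Step 1. We maintain a signed measure $\hat\mu_t$ such that

$$\|[g(\hat\mu_t-\mu_{K_t})]_t\|\le\eta_tN_t(g)\quad\text{for all }t\text{-tests }g. \tag{6}$$

Below the first line of $W$, the input satisfies (6) with $\eta=\delta/\lambda$. The bounds below keep $\eta_t\le C^{|W|}\delta$, so the hypothesis on $\delta$ makes $\eta_t$ as small as each step requires. Let $\hat N_t$ be $N_t$ computed with $\hat\mu_t$. By (6), $\hat N_t$ and $N_t$ agree within a factor of two.

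Consider a maximal run $v_1,\dots,v_m$ of consecutive sites of $H$ on line $t+1$. Let $o_0,\dots,o_m$ be their neighbors on line $t$. The site $v_j$ has coupling $\alpha_j>0$ to $o_{j-1}$ and coupling $\gamma_j$ to $o_j$. Set $\gamma_0=\alpha_{m+1}=0$. The other $m+4$ neighbors of the $o_j$ form a set $Z\subset K_t$.

*Step 1: good tests exist.* Starting from $D$, the line rule reveals $H$ from its highest line down to line $t+2$, and then reveals the run. Indeed, each run ends next to a site of $D$. All forcing sites lie on lines $\ge t+2$.

Lemma 3.1(b) gives $t$-tests $g_s$ whose expectation, given all spins other than the forcing sites, is $\mathbf 1\{x_{\rm run}=s\}$. Choose $\lambda$ so that $\|g_s\|_\infty\le1/\lambda$. The measure $[g_s\mu_{K_t}]_t$ is nonnegative with mass at most one, so $N_t(g_s)\le2$.

*Step 2: the chain matrix.* Fix $x_Z=z$. For $y\in\{\pm1\}^{m+1}$ define

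$$\Psi(y,s)=\prod_{j=0}^mP(x_{o_j}=y_j\mid s,z),\qquad f_g(y)=\mathbb E\big[g\,\mathbf 1\{(x_{o_j})_j=y,\ x_Z=z\}\big].$$

A $t$-test does not depend on the $o_j$. So $f_g$ lies in the column space of $\Psi$, and $f_{g_s}=P(s,z)\Psi(\cdot,s)$. By (6), the version $\hat f_g$ computed from $\hat\mu_t$ satisfies $\|\hat f_g-f_g\|\le\eta_tN_t(g)$.

Let $\Psi_{j,\pm}$ be the square submatrix of rows with $y_j=\pm1$. It equals the channel from $s$ to $(x_{o_i})_{i\ne j}$, multiplied on the right by $\operatorname{diag}P(x_{o_j}=\pm1\mid s,z)$. The sites $o_0,\dots,o_{j-1}$ force $v_1,\dots,v_j$, and the sites $o_m,\dots,o_{j+1}$ force $v_m,\dots,v_{j+1}$. Lemma 3.1(b) therefore gives $\|\Psi_{j,\pm}^{-1}\|\le C^m$. Moreover,

$$\Psi_{j,+}^{-1}\Psi_{j,-}=\Lambda_j:=\operatorname{diag}\big(e^{-2(h_j+\gamma_js_j+\alpha_{j+1}s_{j+1})}\big)_s,$$

where $h_j=h_j(z)$ is the field at $o_j$ plus the contribution of $Z$.

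*Step 3: estimating the chain.* For each $e\in\{\pm1\}^m$, solve the linear program

$$\text{minimize }\hat N_t(g)\ \text{ over }t\text{-tests, subject to }\ \hat f_g(+1,\cdot)=\mathbf 1_e .$$

On the span of the $g_s$, the constraint matrix is within $2\eta_t$ of $\Psi_{0,+}\operatorname{diag}P(s,z)$. So the program is feasible, and its solution $g^e$ has $N_t(g^e)\le C^m$.

Let $\hat F$ have columns $\hat f_{g^e}$. Then $\hat F=\Psi X+O(C^m\eta_t)$ for some matrix $X$. The constraints give $I=\Psi_{0,+}X+O(C^m\eta_t)$. Hence $\hat F$ is within $C^m\eta_t$ of $F=\Psi\Psi_{0,+}^{-1}$.

With the same order of error we obtain

$$M_j=F_{j,+}^{-1}F_{j,-}=\Psi_{0,+}\Lambda_j\Psi_{0,+}^{-1}$$

and its inverse. For $\tau=2^{-m}\operatorname{tr}$,

$$\tau(M_j^{\pm1})=e^{\mp2h_j}\cosh2\gamma_j\cosh2\alpha_{j+1},\qquad \frac{\tau(M_{j-1}M_j)}{\tau(M_{j-1})\tau(M_j)}=1+\tanh2\alpha_j\tanh2\gamma_j .$$

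These equations give every $h_j$, and then $\alpha_1,\gamma_1,\alpha_2,\gamma_2,\dots$ in turn. Each step is $C$-Lipschitz near admissible values. Repeating for every $z$, we obtain the channels of all the forces $o_{j-1}\to v_j$ within $C^m\eta_t$.

*Step 4: advancing.* Suppose that line $t+1$ has $m_t$ sites of $H$. Let $R$ be the composition of the maps of Lemma 3.1(a) for these sites, and let $\hat R$ be its estimate. Then $\|\hat R\|\le C^{m_t}$ and $\|\hat R-R\|\le C^{m_t}\eta_t$. If $m_t=0$, both maps are the identity. Put $\hat\mu_{t+1}=\hat R\hat\mu_t$.

Both maps change only coordinates on line $t$, create the new coordinates, and read only lines $\le t+1$. They therefore commute with multiplication by $t$-tests and with summation over lines $\ge t+2$.

Let $g$ be a $(t+1)$-test. Write $g=\sum_yg^{(y)}$, splitting according to the configuration $y$ of the $n_t$ sites of $D$ on line $t+2$. Each $g^{(y)}$ is a $t$-test, so

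$$\begin{aligned}\|[g(\hat\mu_{t+1}-\mu_{K_{t+1}})]_{t+1}\|&=\sum_y\big\|\hat R[g^{(y)}\hat\mu_t]_t-R[g^{(y)}\mu_{K_t}]_t\big\|\\&\le C^{m_t}\eta_t\sum_yN_t(g^{(y)})\le C^{m_t}2^{n_t}\eta_t\,N_{t+1}(g).\end{aligned}$$

The last step holds because summing out the new sites cannot increase an $\ell_1$ norm. So (6) holds with $\eta_{t+1}=C^{m_t}2^{n_t}\eta_t$.

Since $\sum_t(m_t+n_t)\le|W|$, we end with $\eta\le C^{|W|}\delta$. Taking $g=1$ after the last line proves the error bound. All matrices and linear programs have size $2^{O(|W|)}$. Rounding the channels and measures to $O(|W|+\log(1/\delta))$ bits is absorbed by the same bounds. ∎

**Proof of Theorem 4.1.** Lift the failure pattern periodically to the plane. All windows below have diameter $O(\log p)$, so they embed in the torus.

*Sizes of holes.* Call two cells adjacent if they touch. At most $(8e)^m$ connected sets of $m$ cells contain a given cell. Each such set has at least $m/100$ cells with disjoint boxes. By Lemma 4.2, we can fix $k=k(q)$ so that a given cell lies in a bad cluster of at least $m$ cells with probability at most $e^{-m}$, for all $m\le\lceil2\log p\rceil$.

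Let $\mathcal E$ be the event that every site of a fundamental domain lies in a good cell or in a bad cluster of fewer than $\lceil2\log p\rceil$ cells. Then $P(\mathcal E)\ge1-1/p$.

*Windows.* If $i$ lies in a good cell, let $Q_i$ be its box and use Lemma 4.2. Otherwise let $\mathcal C$ be the bad cluster containing $i$, and let $\mathcal G$ be the set of cells adjacent to $\mathcal C$ and outside it. These cells are good. Let $W$ be the union of the cells of $\mathcal C\cup\mathcal G$, and let $Q_i$ be the union of their boxes. Part (i) follows from the tail bound.

*Estimation in a hole.* Suppose that the empirical law of $x_{O\cap Q_i}$ has error $\delta\le C^{-|Q_i|}$. Lemma 4.2 gives the parameters at all sites of $\mathcal G$ within $C\delta$, in the common normal form.

Starting from the survivors in $W$, run the spanning sequence of each cell of $\mathcal G$, using Lemma 3.1(a) with these estimates. This gives $\mu_{W\setminus H}$ within $C^{|W|}\delta$, where $H$ is the set of failed sites of $W$ in no cell of $\mathcal G$. Lemma 4.3 then gives $\mu_W$ within $C^{|W|}\delta$, up to flips.

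We check that $Y_i\subset W$. Let $r$ be the distance from $i$ to the cells of $\mathcal G$, so that $\operatorname{dist}(i,O)\le r+k$. On a path from $i$ to the outside of $W$, the last site in a cell of $\mathcal C$ also lies in a cell of $\mathcal G$, and more than $\ell$ steps remain. So $W$ contains the ball of radius $r+\ell\ge\operatorname{dist}(i,O)+2$. As in Theorem 3.3, we obtain the parameters at $i$ within $C^{|W|}\delta$.

Finally, Hoeffding's inequality gives $\delta\le C^{|Q_i|}\sqrt{\log(2/\zeta)/n}$ with probability at least $1-\zeta$. This proves (ii). Taking $\zeta=p^{-2}$ gives the last statement. ∎

**Proof of Theorem 4.4.** Let $r=\lfloor\log p/(8\log(1/q))\rfloor$. The torus has $\Omega(p/r)$ disjoint runs of $4r$ consecutive sites on a line, and each fails entirely with probability at least $p^{-1/2}$. With probability tending to one, some run does.

Put $y_-=\tanh^22\kappa$ and $y_+=\tanh^22\beta$. For $j\in\mathbb Z$, define $y_j\in(y_-,y_+)$ by

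$$\frac{y_j-y_-}{y_+-y_j}=\rho^j,\qquad \rho=\frac{y_+(1-y_-)}{y_-(1-y_+)}>1 .$$

Substitution shows that

$$(1-y_-y_+/y_j)(1-y_{j+1})=(1-y_-)(1-y_+).$$

In the notation of Section 4.2, define two models on the failed run, with positive couplings, by

$$\tanh^22\alpha_j^\pm=y_{j-2r\pm r},\qquad\tanh^22\gamma_j^\pm=y_-y_+/y_{j-2r\pm r},\qquad 1\le j\le4r .$$

Set all other couplings to $\kappa$ and all fields to zero. Both models are admissible, and the quantities (3) agree in the two. The end values $\alpha_1$ and $\gamma_{4r}$ differ by $O(\rho^{-r})$. So the laws of $n$ samples are within $O(n\rho^{-r})$ in total variation. This tends to zero when $n\le p^c$ and $c<\log\rho/(8\log(1/q))$.

On the other hand, $\alpha_{2r}^+-\alpha_{2r}^-\to\beta-\kappa$, and flips preserve absolute values. An estimate within $(\beta-\kappa)/3$ would distinguish the two models. Any estimator thus fails on one of them with probability at least $1/2-o(1)$. ∎

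## Appendix C. Proof of Theorem 5.1

For a directed edge $u\to v$, the *branch* of $u$ is its component after the edge is deleted. The *children* of $u$ are its neighbors other than $v$.

Given a revealed set $K$, put $\sigma_0(u\to v)=-1$. For $r\ge1$, call $u$ *lit* if $u\in K$ or $\sigma_{r-1}(c\to u)=1$ for some child $c$. Define the *type*

$$\sigma_r(u\to v)=\mathbf 1\{u\text{ is lit}\}-\mathbf 1\{\sigma_{r-1}(c\to u)=-1\text{ for some child }c\}.$$

The type is nondecreasing in $K$ and in the children's types, hence also in $r$. For $K=O$, the probabilities of types $-1$ and $1$ are the $a_r$ and $b_r$ of (5). This proves the monotonicity claims.

**Part (i).** If $a(q)=0$, the limit $b$ of $b_r$ satisfies $1-b=q(1-b)^d$, so $b=1$. Almost surely, then, every directed edge eventually has type $1$, for every $K\supset O$.

*Claim. If $\sigma_r(u\to v)=1$, the branch of $u$ contains a finite set $A(u)\ni u$ with two properties. Forces supported in $A(u)$ reveal $\partial A(u)\setminus K$. Each $s\in\partial A(u)\setminus K$ other than $v$ has a child whose branch misses $A(u)$.*

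We use induction on $r$. Give each site at depth $j$ below $u$ its type $\sigma_{r-j}$. For each lit site $s\notin K$, fix a child $c(s)$ of type $1$.

Let $T^*$ consist of $u$ and its descendants reachable through unlit sites. The children of $u$ have type at least $0$, and an unlit site of type at least $0$ has only children of type $0$. So $T^*$ stops before depth $r$, and every site of $\partial T^*\setminus\{v\}$ is lit.

Let $A(u)$ be the union of $T^*$ and the sets $A(c(s))$, over all $s\notin K$ in $\{u\}\cup(\partial T^*\setminus\{v\})$. By induction, forces in these sets reveal their boundaries, including each such $s$. Then $u$ forces $v$, if necessary, with support in $T^*$. This is the first property.

For the second property, a site $s\in\partial T^*\setminus\{v\}$ outside $K\cup A(u)$ has at least two children, and only the branch of $c(s)$ meets $A(u)$. Deeper boundary sites are covered by induction. The claim follows.

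Now let $o$ force $v$, and choose two other neighbors $u_1,u_2$ of $v$. Take $A=A(u_1)$. For each $s\in\partial A\setminus K$ other than $v$, choose a child $c'(s)$ whose branch misses $A$. Let $B$ be the union of $A(u_2)$ and the sets $A(c'(s))$. These sets satisfy conditions 1–3, so every force is calibrated.

By the claim, finitely many forces reveal $Y_i$. Theorem 3.3 therefore applies with a finite window. Once $B_r$ contains that window, $i$ is $r$-identifiable. Hence $\pi_r\to1$.

**Part (ii).** Take $K=O$ and direct all edges toward $i$. Give a site at distance $j$ from $i$ its type $\sigma_{r+1-j}$.

For $u\to v$, let $M(x_v)$ be the matrix of Boltzmann weights of the branch of $u$ in (4), including the edge $uv$ and summed over the failed spins in $B_r$. Rows are indexed by the branch's surviving spins in $B_r$, and columns by its spins in $\partial B_r$. Let $e_+,e_-$ be the standard basis of $\mathbb R^2$. We prove two statements by induction.

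- **Type $-1$:** $M(x)=(e_x^\top\otimes M')J$ for some $M'$ and some invertible $J$.
- **Type $0$:** $M(-)=M(+)Y$ for some $Y$ whose eigenvalues are all positive.

Type $-1$ also gives $M(-)=M(+)Y$ with $Y$ invertible, by exchanging $e_+$ and $e_-$. For any function $\varphi$ on $\{\pm1\}$, it further gives

$$\varphi(x)M(x)=M(x)\,J^{-1}(\operatorname{diag}\varphi\otimes I)J. \tag{7}$$

Let $\psi(x_v,x_u)=\exp(\theta_{uv}x_ux_v+\theta_ux_u)$, omitting the field if $u\in\partial B_r$. This matrix is invertible. For $u\in\partial B_r$ we have $M(x)=e_x^\top\psi$, which starts the induction. Otherwise let $\Theta(x_u)$ be the tensor product of the children's matrices. There are three cases.

*Type $-1$.* Here $u$ has failed, one child has type $-1$, and no child has type $1$. The product of the other children's matrices at $x_u=-1$ equals their product at $x_u=+1$ times an invertible $Y$. So $\Theta(x)=(e_x^\top\otimes M')J_0$ for some $M'$, where $J_0=\operatorname{diag}(I,I\otimes Y)(J\otimes I)$ and $J$ belongs to the first child. Summing over $x_u$ gives $M(x)=(e_x^\top\otimes M')(\psi\otimes I)J_0$.

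*Type $0$, with $u$ lit.* Some child has type $-1$. Apply (7) to that child with $\varphi(x_u)=e^{-2\theta_{uv}x_u}$. This turns $M(+)$ into $M(-)$ by a matrix with positive eigenvalues, whether or not $u$ survives.

*Type $0$, with $u$ unlit.* Here $u$ has failed and all its children have type $0$. So $\Theta(-)=\Theta(+)Y_0$, where $Y_0$ has positive eigenvalues. Then $M(x)=\Theta(+)L_x$ with $L_x=\psi(x,+)I+\psi(x,-)Y_0$. Take $Y=L_+^{-1}L_-$. This completes the induction.

Now suppose that some edge $u\to i$ has type $-1$, which happens with probability at least $a_r\ge a(q)$. By (7), $x_iM(x_i)=M(x_i)X$ for some matrix $X$. Replace $\theta_i$ by $\theta_i+t$ and $\Phi$ by $(e^{-tX}\otimes I)\Phi$. The law of $x_{O\cap B_r}$ is unchanged. For small $t$ of a suitable sign, $\Phi$ stays positive, $\theta$ stays admissible, and $|\theta_i|$ changes. So $i$ is not $r$-identifiable.

**Part (iii).** For $d=2$, a fixed point of (5) with $a>0$ satisfies $1-b=(a+1/q)/2$, and hence

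$$(1-q/4)a^2-a+\frac1{4q}=0 .$$

The discriminant is $5/4-1/q$, so $q\ge4/5$. At $q=4/5$, the pair $(5/8,1/16)$ is a fixed point. Monotonicity of the types then gives $a_r\ge5/8$ for all $r$. Thus $q_c=4/5$.

Finally fix $\epsilon\in(0,1)$ and let $d$ be large. If $q=(1-\epsilon)(\log d)/d$, then for $r\ge2$ we have $b_r\ge(1-q)^{d+1}\ge d^{-1+\epsilon/2}$. Therefore

$$a_{r+1}\le qd\,a_r(1-b_r)^{d-1}\le a_r/2,$$

and $a(q)=0$. If $q=(1+\epsilon)(\log d)/d$, use

$$b_{r+1}\le(1-a_r)^d,\qquad a_{r+1}\ge q\big[1-db_r-(1-a_r)^d\big].$$

These show that the region $a\ge(1+\epsilon/2)(\log d)/d$, $b\le d^{-1-\epsilon/2}$ is invariant. It contains $(a_0,b_0)$, so $a(q)>0$. ∎
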